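\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\blk}[1]{\langle #1\rangle}

\title{Minimax Entry-wise and Global Rates for Transfer Learning\\ with Heterogeneous Feature Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Huang and Zhao (2026) bounded the entry-wise and global errors of a transfer estimator for linear regression when each source records only some of the target covariates. Their result has no matching lower bound, and the error of the projection matrices used for imputation stays inside an unevaluated bias term. We determine both minimax rates, for given and for learned projection matrices, for every pattern of observed features, and with sources that may differ from the target. The entry-wise rates solve a linear system that couples all coordinates. As a result, the effective sample size of a coefficient can be governed by a long chain of features in which no two neighbors are recorded by the same source. The rates are attained by averaging one-pass gradient descent over reshufflings of the data. Four moments suffice, and the dimension may be as large as the target sample size up to a logarithmic factor.
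\end{abstract}

\section{Introduction}
A small target study can often be strengthened with larger studies of related populations. For regression with a common list of covariates, the possible gain has been studied in detail \citep{bastani,lcl,tf}.

Different studies, however, seldom record the same variables. Suppose that the target records $X_1,\ldots,X_p$ on $n_0$ units, while source $k=1,\ldots,K$ records $\{X_j:j\in\Theta_k\}$ on $n_k$ units. \citet{zhz} call this transfer learning with heterogeneous feature spaces (HFS). They impute the missing covariates with projection matrices $G^{(k)}$ and propose the Heterogeneous Importance Weighting (HIW) estimator of the target coefficient vector $\beta$. Their Theorem~1 states that
\begin{equation}\label{eq:hiw}
(\hat\beta_{{\rm hiw},j}-\beta_j)^2=O_p\Big(\frac{1+g}{N_j}\Big),\qquad
g=\sum_{k=1}^K\E(n_{\mathcal I_k})\big[\gamma_0\wedge(M_k+\|\theta^{(k)}-G^{(k)}\beta\|_1)\big]^2,
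\end{equation}
and bounds the global error by the sum over $j$. Here $\theta^{(k)}$ is the coefficient vector of source $k$, $n_{\mathcal I_k}$ counts the observations selected at threshold $M_k$, and $\gamma_0$ is the $\ell_1$ rate of a target-only estimator, equal to $p/\sqrt{n_0}$ for least squares. The effective sample size $N_j$ adds up the selected observations in which $X_j$ is recorded or imputed.

This paper asks what the correct effective sample size is. Three difficulties arise. First, good projection matrices depend on the target covariance, and some entries of this matrix are seen only in the small target sample. The cost of learning them is hidden in $g$. Second, when $n_k\gg n_0$, a product of several target-level errors can exceed one source-level error, so that a linear expansion gives the wrong rate. Third, inverting an estimated covariance matrix creates a bias of order $p/n_0$, which can dominate the error of a single coordinate.

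Several works address related questions. \citet{zhao} and \citet{chang} study other forms of feature mismatch. Closest to ours is \citet{rb}, who find the worst-case global minimax rate under blockwise missingness and bounded signal strength when all samples come from one population. Their rates concern the total squared error and do not allow biased sources. Efficiency theory for missing covariates \citep{rrz} describes the first-order term in fixed dimension. For a common feature space, \citet{cm} obtain the global minimax rate under source-specific bias bounds, and \citet{ml} obtain the limits of inference on one coordinate. We know of no earlier entry-wise minimax rate under HFS with learned projections.

\subsection{Contributions}
First, we identify the entry-wise minimax rate. Suppose for illustration that all populations agree. Let $\Omega$ be the inverse covariance matrix, and let $\nu_a$ and $\nu_{ab}$ count the observations that record $X_a$ and the pair $(X_a,X_b)$. The squared rates $r_j^2$ then solve
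\[
r_j^2=\sum_{a=1}^p\Omega_{ja}^2\Big\{\frac1{\nu_a}+\sum_{b=1}^p\frac{\beta_b^2+r_b^2}{\nu_{ab}}\Big\},\qquad j=1,\ldots,p.
\]
Biased sources enter through discounted counts, and for given projection matrices the inner sum disappears. Theorems~\ref{th:upper} and \ref{th:lower} give matching upper and lower bounds.

Second, we show that the feedback term $r_b^2$ is intrinsic. For identical populations and a generic parameter, a shift of $\beta_j$ of order $r_j$ can be made undetectable (Theorem~\ref{th:point}). In a simple family of designs the squared rate is $1/n+p^{\ell-1}/n_0^{\ell}$, where $n$ is the source sample size and $\ell$ is a distance in a graph built from the missingness pattern. Every $\ell\ge1$ occurs.

Third, we attain these rates with a polynomial-time method, Reshuffled Moment Fusion (RMF). With different weights it also attains the global minimax rate (Theorem~\ref{th:global}). It needs no condition on error densities, no sub-Gaussian tails and no eigenvalue condition on the imputed design. Remark~\ref{rem:compare} compares the results with \eqref{eq:hiw}.

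\subsection{Organization and notation}
Section~\ref{sec:method} describes the model and the method, and Section~\ref{sec:theory} gives the theory. Examples appear in Section~\ref{sec:ex}, limitations in Section~\ref{sec:dis}, and all proofs in Appendix~A.

Let $[p]=\{1,\ldots,p\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the $j$th coordinate vector. The entry-wise square of a vector or matrix $x$ is $x^{\circ2}$, and inequalities between arrays are entry-wise. As in \citet{zhz}, $K$ is fixed. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $K$ and the constant $\kappa$ of Condition~\ref{c:mom}.

\section{Transfer learning with given or learned projection matrices}\label{sec:method}
\subsection{Heterogeneous feature spaces and projection matrices}
We observe $K+1$ independent samples. Sample $k$ consists of $n_k$ independent copies of $(\tx^{(k)},y^{(k)})$, where $\tx^{(k)}$ is indexed by $\Theta_k\subseteq\Theta_0=[p]$. Put $N=\sum_{k=0}^Kn_k$ and
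\[
\Sigma^{(k)}=\E\big[\tx^{(k)}(\tx^{(k)})^\top\big],\qquad
\theta^{(k)}=(\Sigma^{(k)})^{-1}\E\big[\tx^{(k)}y^{(k)}\big].
\]
The target quantities are $\Sigma=\Sigma^{(0)}$ and $\beta=\theta^{(0)}$. The regression errors may depend on the covariates.

Following \citet{zhz}, we build the projection matrices from a working matrix $B$:
\begin{equation}\label{eq:G}
G^{(k)}=(B_{\Theta_k\Theta_k})^{-1}B_{\Theta_k,\bullet},\qquad B=(1-\rho)B_0+\rho\Sigma .
\end{equation}
The symmetric matrix $B_0$ and the number $\rho\in[0,1]$ are known. For $\rho=0$ the projection matrices are given, as they are in \eqref{eq:hiw}. For $\rho>0$ they involve the unknown $\Sigma$, as does the construction in Section~4.1 of that paper. For $\rho=1$, a source drawn from the target population has $\theta^{(k)}=G^{(k)}\beta$ exactly.

\begin{condition}\label{c:mom}
The eigenvalues of $B_0$ and of each $\Sigma^{(k)}$ lie in $[1/\kappa,\kappa]$. For all $k$ and all unit vectors $u$, $\E(u^\top\tx^{(k)})^4\le\kappa$ and $\E(y^{(k)})^4\le\kappa$.
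\end{condition}

\begin{condition}\label{c:sim}
For known tolerances $d_k\ge0$ and $h_k\ge\rho d_k$, with $h_0=d_0=0$,
\[
\|\theta^{(k)}-G^{(k)}\beta\|\le h_k,\qquad \|\Sigma^{(k)}-\Sigma_{\Theta_k\Theta_k}\|\le d_k .
\]
\end{condition}

Condition~\ref{c:mom} implies $\|\theta^{(k)}\|\le C$. The $\ell_1$ discrepancy in \eqref{eq:hiw} bounds the Euclidean one in Condition~\ref{c:sim}. The inequality $h_k\ge\rho d_k$ can always be met by enlarging $h_k$. When $\rho=0$ it is void, and the source covariances may be unrelated to $\Sigma$.

\subsection{Moment fusion framework}
Let $\mu=B\beta$ and $\Omega=B^{-1}$. By \eqref{eq:G}, $B_{\Theta_k\Theta_k}G^{(k)}\beta=\mu_{\Theta_k}$. Source $k$ is therefore informative about the entries of $\mu$ and $B$ indexed by $\Theta_k$, and our goal is $\beta=\Omega\mu$. We weight the samples by the discounted sizes
\begin{equation}\label{eq:nu}
m_k=\frac1{n_k^{-1}+h_k^2},\quad \tilde m_k=\frac1{n_k^{-1}+d_k^2},\qquad
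\nu_a=\sum_{k:\,a\in\Theta_k}m_k,\quad \nu_{ab}=\sum_{k:\,a,b\in\Theta_k}\tilde m_k .
\end{equation}
The sums include $k=0$, so $\nu_a$ and $\nu_{ab}$ lie in $[n_0,N]$. A \emph{group} is a maximal set of features recorded by exactly the same sources. There are at most $2^K$ groups.

Estimating each moment from all available pairs is classical \citep{glasser,yu}. The difficulty is the inversion. If $\hat B=B+E$, the expansion of $\hat B^{-1}$ contains $\Omega E\Omega E\Omega$, whose mean is not zero. We therefore never multiply an observation by itself.

\subsection{Moment fusion in practice}
Algorithm~\ref{alg} defines the estimator. It uses $O(N^2p)$ arithmetic operations.

\begin{algorithm}[ht]
\caption{The RMF Transfer Learning Algorithm}\label{alg}
\textbf{Step 1 (Data splitting).} Halve sample $k$ into $\mathcal D_{k1}$ and $\mathcal D_{k2}$. Set $\eta=1/(2\kappa)$ and $T=\lceil4\kappa^2\log(eN)\rceil$.

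\textbf{Step 2 (Initial estimation).} If $\rho<1$, obtain $\theta^{(k)}_{\rm in}$ by running this algorithm on $\mathcal D_{k1}$ alone, with $\rho=1$ and no sources. Put
\[
\hat\mu^{(k)}=(1-\rho)(B_0)_{\Theta_k\Theta_k}\theta_{\rm in}^{(k)}+\frac{\rho}{|\mathcal D_{k1}|}\sum_{i\in\mathcal D_{k1}}\tx_i^{(k)}y_i^{(k)},\qquad
\hat\mu_a=\sum_{k:\,a\in\Theta_k}\frac{m_k}{\nu_a}\hat\mu_a^{(k)} .
\]

\textbf{Step 3 (One pass).} From each $\mathcal D_{k2}$ draw $T$ disjoint batches of size $\lfloor|\mathcal D_{k2}|/T\rfloor$ uniformly at random, with second-moment matrices $\hat\Sigma^{(k)}_t$. Put
\[
(\hat B_t)_{ab}=(1-\rho)(B_0)_{ab}+\rho\sum_{k:\,a,b\in\Theta_k}\frac{\tilde m_k}{\nu_{ab}}(\hat\Sigma_t^{(k)})_{ab}.
\]
Start from $\beta^{[0]}=0$ and set $\beta^{[t]}=\beta^{[t-1]}+\eta(\hat\mu-\hat B_t\beta^{[t-1]})$ for $t\in[T]$.

\textbf{Step 4 (Reshuffling).} Repeat Step 3 with $N$ independent draws of the batches, and let $\hat\beta$ be the average of the resulting vectors $\beta^{[T]}$.
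\end{algorithm}

The output has the form $\hat\beta=\hat\Omega\hat\mu$, where the matrix $\hat\Omega$ is independent of $\hat\mu$. Step 3 removes the inversion bias, and Step 4 brings the variance of every coordinate down to the optimal level.

\begin{remark}
Step 3 is the stochastic Neumann recursion of \citet{abh}, and Step 4 turns it into an incomplete $U$-statistic \citep{hoeffding,blom}. $U$-statistics based on Neumann series or other polynomials have been used for functionals of an inverse covariance matrix by \citet{lmnr} and \citet{kv}. What is new here is the entry-wise analysis for very unequal $\nu_{ab}$, together with its optimality.
\end{remark}

\section{Properties of the RMF Estimator}\label{sec:theory}
\subsection{Preliminaries and Regularity Conditions}
\begin{condition}\label{c:dim}
We have $n_k\ge n_0$ for all $k$, and $p\log(eN)\le c_0n_0$ for a sufficiently small $c_0=c_0(K,\kappa)$.
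\end{condition}

Define $r_1,\ldots,r_p>0$ by
\begin{equation}\label{eq:fp}
r_j^2=\sum_{a=1}^p\Omega_{ja}^2\Big\{\frac1{\nu_a}+\rho^2\sum_{b=1}^p\frac{\beta_b^2+r_b^2}{\nu_{ab}}\Big\},\qquad j\in[p].
\end{equation}
Let $W=\Omega^{\circ2}$, $v=(1/\nu_a)$ and $V=(\rho^2/\nu_{ab})$. The row sums of $WV$ are at most $\kappa^2p/n_0\le1/2$, so \eqref{eq:fp} has the unique solution
\begin{equation}\label{eq:sol}
r^{\circ2}=Ws,\qquad s=v+\Pi(Wv+\beta^{\circ2}),\qquad \Pi=\sum_{m\ge1}(VW)^{m-1}V .
\end{equation}
Since $\Pi_{ab}\le2/n_0$, we have $1/N\le s_a\lesssim1/n_0$, and hence $1/N\lesssim r_j^2\lesssim1/n_0$. The main step of the analysis is the following bound.

\begin{proposition}\label{pr:inv}
Under Conditions~\ref{c:mom}--\ref{c:dim}, for all $u,w\in\mathbb R^p$,
\[
\E\{u^\top(\hat\Omega-\Omega)w\}^2\lesssim\{(\Omega u)^{\circ2}\}^\top\Pi\,(\Omega w)^{\circ2}+\|u\|^2\|w\|^2/N .
\]
\end{proposition}

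\subsection{Theoretical Results}
\begin{theorem}[Entry-wise convergence]\label{th:upper}
Under Conditions~\ref{c:mom}--\ref{c:dim}, the RMF estimator satisfies
\[
\E(\hat\beta_j-\beta_j)^2\le Cr_j^2\qquad\text{for all } j\in[p].
\]
\end{theorem}

Thus $1/r_j^2$ takes the place of $N_j/(1+g)$. It depends on $\Omega$ and $\beta$, although the algorithm knows neither. It is never of smaller order than $n_0$, so there is no negative transfer in rate.

For the lower bounds, fix a constant $\Lambda\ge1$ and a \emph{reference pair} $(\Sigma_*,\beta_*)$. We require that $\|\beta_*\|\le\Lambda$ and that the eigenvalues of $\Sigma_*$ and $B_0$ lie in $[1/\Lambda,\Lambda]$. We take $\kappa$ large enough in terms of $\Lambda$. Let $r_{*j}$ be the solution of \eqref{eq:fp} at this pair.

\begin{theorem}[Entry-wise optimality]\label{th:lower}
Assume Condition~\ref{c:dim}. Let $\mathcal P_*$ be the set of models that satisfy Conditions~\ref{c:mom} and \ref{c:sim} and
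\[
\sum_{a,b}\nu_{ab}(\Sigma-\Sigma_*)_{ab}^2\le1,\qquad \big||\beta_l|-|\beta_{*l}|\big|\le r_{*l}\quad\text{for all } l\in[p].
\]
Then, for every reference pair and every $j\in[p]$,
\[
\inf_{\tilde\beta_j}\sup_{\mathcal P_*}\E(\tilde\beta_j-\beta_j)^2\asymp\sup_{\mathcal P_*}\E(\hat\beta_j-\beta_j)^2\asymp r_{*j}^2 .
\]
\end{theorem}

So the rate cannot be improved even if $\Sigma$ and the size of every coefficient are revealed up to their own estimation errors. One may still ask whether the term $r_b^2$ in \eqref{eq:fp} only reflects the size of this neighborhood. The next result shows that it does not.

Fix $j$, and split $\{j\}$ off from its group. Call the resulting sets \emph{blocks}. Given multipliers $\lambda_{AA'}=\lambda_{A'A}$ and $\lambda_A$ indexed by blocks, put
\[
\Omega^\lambda_{AA'}=\lambda_{AA'}(\Sigma_*^{-1})_{AA'},\qquad \beta^\lambda_A=\lambda_A\beta_{*A}.
\]
Let $P_\lambda$ be the law of the data when all samples come from the Gaussian linear model with inverse covariance $\Omega^\lambda$, coefficients $\beta^\lambda$ and unit error variance.

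\begin{theorem}[Undetectable shifts]\label{th:point}
Assume Condition~\ref{c:dim}, $\rho=1$ and $h_k=d_k=0$. Fix a reference pair, an index $j$ and a sufficiently small $\alpha>0$. Draw the multipliers independently and uniformly from $[1-\alpha,1]$. Then $r_j(P_\lambda)\asymp r_{*j}$. Moreover, with probability at least $1-\alpha$, there is a finitely supported prior $\pi$ on Gaussian models $P'$ with identical populations, satisfying Condition~\ref{c:mom}, such that
\begin{enumerate}
\item[(i)] the total variation distance between $P_\lambda$ and $\int P'\,d\pi$ is at most $0.1$;
\item[(ii)] $|\beta_j(P')-\beta_j^\lambda|\ge c_\alpha r_{*j}$ and $r_j(P')\le Cr_{*j}$ on the support of $\pi$.
\end{enumerate}
Here $c_\alpha>0$ depends only on $K$, $\kappa$ and $\alpha$. In particular, every interval that covers $\beta_j$ with probability $0.9$ in all such Gaussian models has length at least $c_\alpha r_{*j}$ with $P_\lambda$-probability at least $0.7$.
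\end{theorem}

\begin{remark}
The free signs in Theorem~\ref{th:lower} and the multipliers in Theorem~\ref{th:point} exclude accidental cancellations. For example, if $p=2$, $\rho=1$ and $\mu$ is held fixed, then $\partial\beta_1/\partial\Sigma_{12}=-(\Omega_{11}\beta_2+\Omega_{12}\beta_1)$. This can vanish although neither summand does.
\end{remark}

We turn to the global error. Summing Theorem~\ref{th:upper} over $j$ would charge the bias of a source once for each coordinate, which a change of weights avoids. For $a$ in group $A$, compute $\hat\mu_a$ and row $a$ of $\hat B_t$ with $h_k^2/|A|$ and $d_k^2/|A|$ in place of $h_k^2$ and $d_k^2$ in \eqref{eq:nu}. Call the resulting estimator $\hat\beta^{\rm gl}$. With sums over groups, let
\[
\mathcal R(\beta)=\sum_A\min_{k:\,A\subseteq\Theta_k}\Big(\frac{|A|}{n_k}+h_k^2\Big)+\rho^2\sum_{A,A'}\|\beta_{A'}\|^2\min_{k:\,A\cup A'\subseteq\Theta_k}\Big(\frac{|A|}{n_k}+d_k^2\Big).
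\]

\begin{theorem}[Global convergence and optimality]\label{th:global}
Under Conditions~\ref{c:mom}--\ref{c:dim}, $\E\|\hat\beta^{\rm gl}-\beta\|^2\le C\mathcal R(\beta)$. For every reference pair, the minimax mean squared error over the models that satisfy these conditions and $\|\beta-\beta_*\|^2\le\mathcal R(\beta_*)$ is of order $\mathcal R(\beta_*)$.
\end{theorem}

For $\rho=1$ and $h_k=d_k=0$, maximizing $\mathcal R(\beta)$ over the unit ball gives the supervised blockwise rate of \citet{rb}. Theorem~\ref{th:global} makes that rate local in $\beta$ and extends it to biased sources.

\begin{remark}[Comparison with HIW]\label{rem:compare}
Assume our conditions and those of Theorem~1 of \citet{zhz}, with $\gamma_0=p/\sqrt{n_0}$. Then $n_0=o(N)$ and $N_j\lesssim N$. Their Condition~4(a) bounds from below the eigenvalues of the pooled covariance matrix of the selected, imputed data.

(a) Let $\rho=0$ and $h_k=\|\theta^{(k)}-G^{(k)}\beta\|_1$. We have $G^{(k)}\Omega e_a=0$ unless $a\in\Theta_k$. Apply Condition~4(a) to the vector $\Omega e_a$, and use the Cauchy--Schwarz inequality and their Lemma~A.3. This shows that every feature $a$ is recorded by a source with $\E(n_{\mathcal I_k})\asymp N$. For that source $(\gamma_0\wedge h_k)^2\lesssim g/N$, so $1/\nu_a\le n_0^{-1}\wedge(n_k^{-1}+h_k^2)\lesssim(1+g)/N$. It follows that
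\[
r_j^2\lesssim\frac{1+g}{N_j},\qquad \mathcal R(\beta)\lesssim\frac{p+g}{N}.
\]
The entry-wise rate is thus at least as good as \eqref{eq:hiw}, and the global bias term is smaller by a factor of $p$.

(b) For projection matrices of any form, their Condition~4(b) imposes the same eigenvalue bound after each $M_k$ is lowered by a multiple of $\gamma_0$. Some source with $\E(n_{\mathcal I_k})\asymp N$ must then have $M_k\gtrsim\gamma_0$. Under the full set of conditions, therefore, $(1+g)/N_j\gtrsim p^2/n_0$, whereas $r_j^2\lesssim1/n_0$.
\end{remark}

The high-dimensional Theorems~2 and 3 of \citet{zhz} use penalties that depend on the support of $\beta$, together with an incoherence condition. Given a superset of the support, RMF needs no incoherence.

\begin{corollary}[High-dimensional case]\label{co:hd}
Let $\rho=1$, let $p$ be arbitrary, and assume Conditions~\ref{c:mom} and \ref{c:sim}. Let $S$ contain the support of $\beta$, be independent of the data, and satisfy Condition~\ref{c:dim} with $|S|$ in place of $p$. Then Theorem~\ref{th:upper} holds for RMF applied to the features in $S$, with $\Omega=(\Sigma_{SS})^{-1}$ and with the indices in \eqref{eq:fp} restricted to $S$.
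\end{corollary}

\section{Examples}\label{sec:ex}
\subsection{Given projection matrices}
For $\rho=0$, equation \eqref{eq:fp} becomes
\[
r_j^2\asymp\sum_{a=1}^p(B^{-1})_{ja}^2\min_{k:\,a\in\Theta_k}\big(n_k^{-1}+h_k^2\big).
\]
A feature that no source records has $r_j^2\asymp1/n_0$, however often it is imputed. A feature that all sources record also has this rate if $|(B^{-1})_{ja}|\asymp1$ for some unrecorded $a$. This case is linear, and the formula can be read as an evaluation of the modulus of continuity of \citet{donoho}. The case $\rho>0$ is nonlinear and behaves differently.

\subsection{Learned projection matrices}
Form a graph on the groups by joining two groups when no source records both.

\begin{corollary}\label{co:graph}
Assume Conditions~\ref{c:mom}--\ref{c:dim} with $\rho=1$, $h_k=d_k=0$ and $n_1=\cdots=n_K=n$. Suppose that every feature is recorded by some source, that all groups have size of order $p$, and that $\Sigma$ is block diagonal across groups. Suppose also that each $\|\beta_A\|$ is either zero or of order one. Let $\ell_j$ be the smallest positive length of a walk from the group of $j$ to a group with $\beta_A\ne0$. Then
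\[
r_j^2\asymp\frac1n+\frac{p^{\ell_j-1}}{n_0^{\ell_j}},
\]
where the second term is absent if there is no such walk.
\end{corollary}

Consider two sources that record complementary halves of the features, with $\beta$ supported on the first half. The squared rate is $1/n_0$ on the second half and $1/n+p/n_0^2$ on the first. To obtain any $\ell$, take groups $A_0,\ldots,A_\ell$, one source for each group and one for each non-consecutive pair of groups. Put the signal on $A_\ell$ and take $j\in A_0$.

In all these designs every feature is recorded about $n$ times. For $\ell_j\ge2$, dropping $r_b^2$ from \eqref{eq:fp} would predict the rate $1/n$. The multipliers of Theorem~\ref{th:point} preserve the assumptions of Corollary~\ref{co:graph}, so the additional term is a real limit on inference.

\section{Discussion}\label{sec:dis}
Under HFS, the effective sample size of a coefficient cannot be found by counting the observations in which its covariate is recorded or imputed. It is determined jointly with those of the other coefficients through \eqref{eq:fp}, and RMF attains it for all coordinates at once.

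The results have some limits. The tolerances are taken as known; with two or more sources this cannot be avoided in general, even for a common feature space \citep{cm}. The signal strength is bounded. The lower bounds concern Euclidean tolerances with $h_k\ge\rho d_k$, and smaller classes, such as $\ell_1$ balls, may allow faster rates. Theorem~\ref{th:point} covers only identical populations. Finally, we do not determine the entry-wise minimax rate for sparse $\beta$ with $p\gg n_0$ and unknown support.

\appendix
\section{Proofs}
\subsection{Block notation and auxiliary lemmas}
We use a partition of $[p]$ into $L\le2^K+1$ blocks. These are the groups, with $\{j\}$ split off in the proofs of Theorems~\ref{th:lower} and \ref{th:point}. For a vector $x$, let $\blk x=(\|x_A\|)_A\in\mathbb R^L$. The arrays $v$, $V$ and $\Pi$ are constant on blocks. For $a\in A$ and $b\in A'$, put
\[
\sv_A=\sqrt{v_a},\qquad \sV_{AA'}=\sqrt{V_{ab}},\qquad \sP_{AA'}=\sqrt{\Pi_{ab}},\qquad \sW_{AA'}=\|\Omega_{AA'}\|_F .
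\]
Let $\sfs=\sv+\sP(\sW\sv+\blk\beta)$. Since $L$ is bounded, \eqref{eq:sol} gives
\begin{equation}\label{eq:rblock}
r_l\asymp\blk{\Omega e_l}^\top\sfs,\qquad \blk r\asymp\sW\sfs .
\end{equation}
A \emph{path} of length $m$ from $A_1$ to $A'_m$ is a sequence of blocks $(A_1,A_1',\ldots,A_m,A_m')$. Its \emph{weight} is $\sV_{A_1A_1'}\sW_{A_1'A_2}\sV_{A_2A_2'}\cdots\sV_{A_mA_m'}$. Then $\sP_{AA'}^2$ is the sum of the squared weights of all paths from $A$ to $A'$.

In the next two lemmas, the working matrices are symmetric with eigenvalues in $[1/(2\kappa),2\kappa]$, and $D\ge1$ is a constant. Both $c_0$ and the implied constants may depend on $D$. We only use values of $D$ determined by $K$ and $\kappa$.

\begin{lemma}\label{le:path}
The entry $\sP_{AA'}$ is of the order of the largest weight of a path of length at most $L$ from $A$ to $A'$. Moreover,
\[
\sum_{m\ge1}D^m(m\wedge T)^{m/2}(\sV\sW)^{m-1}\sV\lesssim\sP,\qquad \sP\sW\sP\lesssim\sP,\qquad \sP\sW\sfs\lesssim\sfs .
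\]
\end{lemma}
\begin{proof}
Let $\sP^{\max}$ be the matrix of these largest weights, so that $\sP^{\max}\le\sP\le\sum_m(\sV\sW)^{m-1}\sV$. Each factor $\sV_{A_iA_i'}\sW_{A_i'A_{i+1}}$ is at most $\epsilon=2\kappa\sqrt{p/n_0}$. If $A_i=A_{i'}$ with $i<i'$, deleting steps $i,\ldots,i'-1$ removes $i'-i$ such factors and keeps the endpoints. A path of length $m$ therefore has weight at most $\epsilon^{(m-L)_+}\sP^{\max}_{AA'}$. There are at most $L^{2m}$ such paths, so the series in the lemma is at most
\[
\sum_{m\ge1}(DL^2)^mm^{L/2}(\epsilon\sqrt T)^{(m-L)_+}\,\sP^{\max}\lesssim\sP^{\max}
\]
by Condition~\ref{c:dim}. This proves the first two claims. Next, $\sP\sW\sP\le\sum_m(m-1)(\sV\sW)^{m-1}\sV\lesssim\sP$. The last claim follows from this and the definition of $\sfs$.
\end{proof}

\begin{lemma}\label{le:stab}
Let primes denote quantities computed from a second pair $(B',\beta')$.
\begin{enumerate}
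\item[(a)] Suppose that $\|(B'-B)_{AA'}\|\le t\sV_{AA'}$ for all $A,A'$, where $t\le D$. Then $\Omega'=\Omega+\Omega R\Omega$ with $\|R_{AA'}\|\lesssim t\sP_{AA'}$. In particular, $\sW'\lesssim\sW+\sW\sP\sW$, and $\blk{\Omega'x}\lesssim(I+\sW\sP)\blk{\Omega x}$ for all $x$.
\item[(b)] If $\sW'\lesssim\sW+\sW\sP\sW$, then $\sP'\lesssim\sP$. If also $\blk{\beta'}\lesssim\blk\beta+\sW\sfs$ and $\{j\}$ is a block, then $r_j'\lesssim r_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With $\Delta=B'-B$, we have $R=-\sum_{m\ge1}(-\Delta\Omega)^{m-1}\Delta$. Bound the products block by block and apply Lemma~\ref{le:path}.

(b) Lemma~\ref{le:path} gives $\sP\sW'\lesssim\sP\sW$. Applying it also to $B'$, and using $\sV\le\sP$, we get $\sP'\lesssim\sum_{m\le L}(\sP\sW')^{m-1}\sP\lesssim\sP$. Hence $\sfs'\lesssim\sfs+\sP\sW\sfs\lesssim\sfs$ and $\sW'\sfs'\lesssim\sW\sfs$. Now use \eqref{eq:rblock}.
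\end{proof}

\begin{lemma}\label{le:poly}
Fix the number of variables and a bound on the degrees.
\begin{enumerate}
\item[(a)] For every cube and every $\alpha>0$ there is $c>0$ with the following property. Outside a subset of the cube of relative volume $\alpha$, the modulus of a polynomial is at least $c$ times that of its largest coefficient.
\item[(b)] Let $F=F_1/F_2$ be a ratio of polynomials with $1/2\le|F_2|\le2$ on the complex polydisc of radius $c_1$. Each Taylor coefficient of $F$ at zero is at most $C\max\{|F(t)|:t\text{ real},\ \|t\|_\infty\le c_1\}$ in modulus. Here $C$ also depends on $c_1$ and the order of the coefficient.
\end{enumerate}
\end{lemma}
\begin{proof}
If (a) failed, a limit of normalized counterexamples would be a nonzero polynomial that vanishes on a set of positive volume. For (b), Cauchy's estimate bounds the coefficient by a multiple of the supremum of $|F_1|$ on the polydisc. By equivalence of norms in finite dimension, this is at most a multiple of its supremum on the real cube, where $|F_1|\le2|F|$.
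\end{proof}

\subsection{Proof of Proposition~\ref{pr:inv}}
Take $u$ and $w$ to be unit vectors. Let $\bar B=\E\hat B_t$, and let bars denote quantities computed from $\bar B$. Since $d_k\le\tilde m_k^{-1/2}$,
\begin{equation}\label{eq:bias}
\|(\bar B-B)_{AA'}\|\le\rho\sum_{k:\,A\cup A'\subseteq\Theta_k}\frac{\tilde m_kd_k}{\nu_{ab}}\le\sqrt{K+1}\,\sV_{AA'} .
\end{equation}
Hence $J=I-\eta\bar B$ satisfies $\|J\|\le\varrho:=1-1/(4\kappa^2)$, and $\varrho^T\le1/N$. We first prove that
\begin{equation}\label{eq:var}
\E\{u^\top(\hat\Omega-\bar\Omega)w\}^2\le\sum_{m=1}^Tm!\,C^m\{(\bar\Omega^\top u)^{\circ2}\}^\top(V\bar W)^{m-1}V(\bar\Omega w)^{\circ2}+\frac CN .
\end{equation}

\emph{Step 1: moments of products.} Write $\hat B_t=\bar B+E_t$. Then $E_t$ is the sum over $k$ of the batch averages of the independent centered matrices $Z_{k,i}$ with entries
\[
(Z_{k,i})_{ab}=\rho\,\frac{\tilde m_k}{\nu_{ab}}\big(\tx^{(k)}_{ia}\tx^{(k)}_{ib}-\Sigma^{(k)}_{ab}\big)\quad\text{for } a,b\in\Theta_k,
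\]
and zero elsewhere. For fixed $x$ and $z$, split $x^\top Z_{k,i}z$ into at most $L^2$ pairs of blocks. Condition~\ref{c:mom} and $(\tilde m_k/\nu_{ab})^2\le n_k/\nu_{ab}$ give $\E(x^\top Z_{k,i}z)^2\le Cn_k(x^{\circ2})^\top Vz^{\circ2}$.

Now let $Z_1,\ldots,Z_m$ come from distinct observations of samples $k_1,\ldots,k_m$, and let $Q_1,\ldots,Q_{m-1}$ be fixed matrices. Then
\begin{equation}\label{eq:prod}
\frac{\E(x^\top Z_1Q_1Z_2\cdots Q_{m-1}Z_mz)^2}{n_{k_1}\cdots n_{k_m}}\le C^m(x^{\circ2})^\top VQ_1^{\circ2}V\cdots Q_{m-1}^{\circ2}Vz^{\circ2}.
\end{equation}
To see this, condition on $Z_2,\ldots,Z_m$ and apply the case $m=1$. Each coordinate of $Q_1Z_2\cdots Z_mz$ is a product of the same form with a row of $Q_1$ in place of $x$, so induction applies.

\emph{Step 2: the complete average.} One pass returns $\Omega_T\hat\mu$, where $\Omega_0=0$ and $\Omega_t=(J-\eta E_t)\Omega_{t-1}+\eta I$. Given the batch labels, $E_t$ is independent of $\Omega_{t-1}$, and $\E\|E_tz\|^2\le CTp\|z\|^2/n_0$ for fixed $z$. Therefore
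\[
(\E\|\Omega_tw\|^2)^{1/2}\le\big(\varrho+C\sqrt{Tp/n_0}\big)(\E\|\Omega_{t-1}w\|^2)^{1/2}+\eta,
\]
which gives $\E\|\Omega_Tw\|^2\le C$. Let $U$ be the average of $\Omega_T$ over all possible draws of the batches. Given the data, $\hat\Omega$ is a mean of $N$ independent matrices with expectation $U$. Hence $\E\{u^\top(\hat\Omega-U)w\}^2\le C/N$. Also $\E U=\eta\sum_{i<T}J^i$ is within $C/N$ of $\bar\Omega$. It remains to bound the variance of $u^\top Uw$.

\emph{Step 3: Hoeffding decomposition.} Define the multilinear forms
\[
\Psi_m(H_1,\ldots,H_m)=\eta(-\eta)^m\sum_{i_0+\cdots+i_m<T-m}u^\top J^{i_0}H_1J^{i_1}\cdots H_mJ^{i_m}w .
\]
In the expansion of $u^\top\Omega_Tw$, each summand of $\Psi_m$ occurs once, evaluated at $E_{t_1},\ldots,E_{t_m}$ for some $t_1>\cdots>t_m$. Choosing one random observation from each of $m$ distinct random batches gives a uniform tuple of distinct observations from the corresponding samples. Consequently,
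\[
u^\top(U-\E U)w=\sum_{m=1}^{T-1}\ \sum_{k_1,\ldots,k_m}\operatorname{ave}\Psi_m(Z_1,\ldots,Z_m),
\]
where the average is over all tuples of distinct observations from $\mathcal D_{k_12},\ldots,\mathcal D_{k_m2}$. There are at least $\prod_l(n_{k_l}/4)$ such tuples. Two terms are uncorrelated unless they involve the same set of observations, and a given set of size $m$ occurs in at most $m!$ terms. Thus
\begin{equation}\label{eq:hoef}
\operatorname{Var}(u^\top Uw)\le\sum_{m=1}^{T-1}m!\,4^m\sum_{k_1,\ldots,k_m}\frac{\E\Psi_m(Z_1,\ldots,Z_m)^2}{n_{k_1}\cdots n_{k_m}} .
\end{equation}

Without the restriction on $i_0+\cdots+i_m$, the form $\Psi_m$ would equal $(-1)^mu^\top\bar\Omega H_1\bar\Omega\cdots H_m\bar\Omega w$. By \eqref{eq:prod}, this form contributes the series in \eqref{eq:var}. For the difference between the two forms, use \eqref{eq:prod} with $V_{ab}\le1/n_0$ and $\|J^i\|_F^2\le p\varrho^{2i}$. After division by $(n_{k_1}\cdots n_{k_m})^{1/2}$, its $L_2$ norm is at most
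\[
\Big(\frac{Cp}{n_0}\Big)^{m/2}\sum_{i_0+\cdots+i_m\ge T-m}\varrho^{i_0+\cdots+i_m}
\le\Big(\frac{Cp}{n_0}\Big)^{m/2}\frac{\varrho^{(T-m)/2}}{(1-\sqrt\varrho)^{m+1}} .
\]
Its contribution to \eqref{eq:hoef} is at most $N^{-1}\sum_m(CTp/n_0)^m\le C/N$. This proves \eqref{eq:var}. Note that the argument did not use symmetry of $V$ or $\bar B$.

\emph{Step 4: summing over paths.} A sum of squared weights is at most the square of their sum, and $m!\le m^m$. By Lemma~\ref{le:path} for $\bar B$, the series in \eqref{eq:var} is therefore $\lesssim(\blk{\bar\Omega u}^\top\bar\sP\blk{\bar\Omega w})^2$. By \eqref{eq:bias} and Lemmas~\ref{le:path} and \ref{le:stab},
\[
\blk{\bar\Omega u}^\top\bar\sP\blk{\bar\Omega w}\lesssim\blk{\Omega u}^\top(I+\sP\sW)\sP(I+\sW\sP)\blk{\Omega w}\lesssim\blk{\Omega u}^\top\sP\blk{\Omega w}.
\]
Lemma~\ref{le:stab}(a) bounds $|u^\top(\bar\Omega-\Omega)w|$ by a multiple of the same quantity. Its square is of order $\{(\Omega u)^{\circ2}\}^\top\Pi(\Omega w)^{\circ2}$. \qed

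\subsection{Proofs of Theorem~\ref{th:upper} and Corollary~\ref{co:hd}}
Suppose for now that
\begin{equation}\label{eq:init}
\E\{u^\top(\theta^{(k)}_{\rm in}-\theta^{(k)})\}^2\lesssim\|u\|^2/n_k\quad\text{for all } u .
\end{equation}
This is not needed when $\rho=1$. Write $\Theta=\Theta_k$. The error $\hat\mu^{(k)}-\mu_\Theta$ is the sum of the random vector
\[
(1-\rho)(B_0)_{\Theta\Theta}(\theta_{\rm in}^{(k)}-\theta^{(k)})+\frac{\rho}{|\mathcal D_{k1}|}\sum_{i\in\mathcal D_{k1}}\big(\tx_i^{(k)}y_i^{(k)}-\Sigma^{(k)}\theta^{(k)}\big)
\]
and the fixed vector
\[
\rho(\Sigma^{(k)}-\Sigma_{\Theta\Theta})\theta^{(k)}+B_{\Theta\Theta}(\theta^{(k)}-G^{(k)}\beta).
\]
The first has second moment $O(1/n_k)$ in every direction, and the second has norm $O(h_k)$. The weights $m_k/\nu_a$ are constant on blocks, and $(m_k/\nu_a)^2/m_k\le v_a$. Hence
\begin{equation}\label{eq:mu}
\E\{x^\top(\hat\mu-\mu)\}^2\lesssim\sum_av_ax_a^2\quad\text{for all } x .
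\end{equation}
Now $\hat\beta-\beta=(\hat\Omega-\Omega)\mu+\hat\Omega(\hat\mu-\mu)$, with $\hat\Omega$ independent of $\hat\mu$. Apply \eqref{eq:mu}, and then Proposition~\ref{pr:inv} with $w=\mu$ and with $w=e_a$:
\begin{align*}
\E\{u^\top(\hat\beta-\beta)\}^2&\lesssim\E\{u^\top(\hat\Omega-\Omega)\mu\}^2+\sum_av_a\E(u^\top\hat\Omega e_a)^2\\
&\lesssim\{(\Omega u)^{\circ2}\}^\top(\Pi\beta^{\circ2}+v+\Pi Wv)+\|u\|^2/N\ \lesssim\ \{(\Omega u)^{\circ2}\}^\top s .
\end{align*}
For $u=e_j$ the right side is $r_j^2$. This proves the theorem for $\rho=1$. Since $s_a\lesssim1/n_0$, the same display applied to $\mathcal D_{k1}$ alone gives \eqref{eq:init}. The theorem follows for all $\rho$.

For Corollary~\ref{co:hd}, note that $\mu_S=\Sigma_{SS}\beta_S$. When $\rho=1$, the proof of \eqref{eq:mu} does not involve the dimension. Proposition~\ref{pr:inv} concerns only the covariates and applies to those in $S$. The last display therefore holds on $S$. \qed

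\subsection{Proof of Theorem~\ref{th:lower}}
We use the following form of Fano's inequality. Suppose that $M\ge2$ models have parameters at pairwise distance at least $\delta$, and Kullback--Leibler divergence at most $(\log M)/20$ from a common model. Then every estimator has mean squared error at least $\delta^2/16$ under one of them. Indeed, otherwise there would be $M$ disjoint events, each of probability above $3/4$ under its own model. The average divergence would then be at least that between Bernoulli laws with means $3/4$ and $1/M$, which is at least $(\log M)/16$.

Let $\|\beta\|\le\Lambda+1$ and $\Sigma=\Sigma_*$, and define $B$ and $\mu$ accordingly. Let $P_0$ be the model with $\tx^{(k)}\sim N(0,\Sigma_{\Theta_k\Theta_k})$, $\theta^{(k)}=G^{(k)}\beta$ and independent standard normal errors.

\begin{lemma}\label{le:lift}
Let $1\le q\le p$ and let $c_1$ be a sufficiently small constant. Suppose that a symmetric matrix $\Delta$ and a vector $f$ satisfy, for all $k\ge0$,
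\[
\|\Delta_{\Theta_k\Theta_k}\|_F\le2c_1(q/n_k+d_k^2)^{1/2},\qquad\|f_{\Theta_k}\|\le c_1(q/n_k+h_k^2)^{1/2}.
\]
Then there is a model satisfying Conditions~\ref{c:mom} and \ref{c:sim}, with target parameters $\Sigma'=\Sigma+\Delta$ and $\beta'=(B+\rho\Delta)^{-1}(\mu+f)$, whose divergence from $P_0$ is at most $Cc_1^2q$.
\end{lemma}
\begin{proof}
Write $\Theta=\Theta_k$. The new value of $G^{(k)}\beta$ is $\theta'=\{(B+\rho\Delta)_{\Theta\Theta}\}^{-1}(\mu+f)_\Theta$. Since $\rho d_k\le h_k$, we have $\|\theta'-\theta^{(k)}\|\le Cc_1(q/n_k+h_k^2)^{1/2}$. Give sample $k$ the covariance $\Sigma'_{\Theta\Theta}$ if $n_kd_k^2\le q$, and otherwise keep its old covariance. Give it the coefficients $\theta'$ if $n_kh_k^2\le q$, and otherwise keep its old coefficients. Each unchanged quantity is within its tolerance when $c_1$ is small. Each changed quantity moves by at most $Cc_1\sqrt{q/n_k}$ in Frobenius or Euclidean norm. It thus adds at most $Cc_1^2q$ to the Gaussian divergence.
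\end{proof}

In this proof, $\Omega,\sW,\sP,\sfs$ and $r$ refer to the reference pair. Every model in $\mathcal P_*$ has $\|(B'-B)_{AA'}\|\le\sV_{AA'}$ and $\blk{\beta'}\lesssim\blk{\beta_*}+\sW\sfs$. The upper bound therefore follows from Lemma~\ref{le:stab} and Theorem~\ref{th:upper}.

For the lower bound, choose $\beta$ with $|\beta_l|=|\beta_{*l}|+r_l/2$, and let $u=\Omega e_j$. It suffices to find $(\Delta,f)$ as in Lemma~\ref{le:lift}, with $q=1$ and $\sum\nu_{ab}\Delta_{ab}^2\le1$, such that $|\beta'_j-\beta_j|\gtrsim r_j$ and $|\beta_l'-\beta_l|\le r_l/2$ for all $l$. Fano's inequality with $M=2$ then applies.

\emph{Case 1: $\sum_av_au_a^2\ge r_j^2/2$.} Take $\Delta=0$ and $f_a=c_1v_au_a/(\sum_bv_bu_b^2)^{1/2}$. Then $\|f_{\Theta_k}\|^2\le c_1^2\max_{a\in\Theta_k}v_a\le c_1^2/m_k$. We have $(\Omega f)_j\ge c_1r_j/\sqrt2$, and $|(\Omega f)_l|\le c_1r_l$ by the Cauchy--Schwarz inequality.

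\emph{Case 2: otherwise.} We have $\beta_b^2\ge(\beta_{*b}^2+r_b^2)/4$, so \eqref{eq:fp} provides blocks $A,A'$ with $\|u_A\|\sV_{AA'}\|\beta_{A'}\|\gtrsim r_j$. Let $z$ and $x$ be the unit vectors along $u_A$ and $\beta_{A'}$, padded with zeros. We may assume that $(u^\top x)(z^\top\beta)\ge0$. This is automatic if $A=A'$, and otherwise it can be arranged by changing the sign of $\beta_A$.

Take $f=0$ and $\Delta=t\nu_{ab}^{-1/2}(zx^\top+xz^\top)$, where $a\in A$, $b\in A'$ and $|t|\le c_1$. The matrix $\Delta_{\Theta_k\Theta_k}$ vanishes unless $A\cup A'\subseteq\Theta_k$, in which case $\nu_{ab}\ge\tilde m_k$. So the requirements on $\Delta$ hold. Since $\Delta$ has rank at most two, $F(t)=\beta'_j-\beta_j$ is a ratio of polynomials of degree at most two. Its denominator $\det(I+\rho\Omega\Delta)$ is close to one for complex $|t|\le c_1$. Also
\[
|F'(0)|=\sV_{AA'}\big\{\|u_A\|\|\beta_{A'}\|+(u^\top x)(z^\top\beta)\big\}\gtrsim r_j .
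\]
Lemma~\ref{le:poly}(b) gives a real $|t|\le c_1$ with $|F(t)|\gtrsim r_j$. Finally, $\sP\blk\beta\lesssim\sP\blk{\beta_*}+\sP\sW\sfs\lesssim\sfs$. By Lemma~\ref{le:stab}(a) and \eqref{eq:rblock},
\[
|\beta_l'-\beta_l|=|e_l^\top\Omega R\beta|\le Cc_1\blk{\Omega e_l}^\top\sP\blk\beta\le r_l/2
\]
when $c_1$ is small. \qed

\subsection{Proof of Theorem~\ref{th:point}}
We use the second-moment method \citep{is} with a random covariance perturbation of low rank, as in spiked covariance testing \citep{omh} and in \citet{cg}. Our construction places one hidden direction in each block and links these directions along all paths.

Call a random vector \emph{admissible} if it has the form $\zeta=\sum_l\sqrt{a_l}\,\varepsilon_lu_l$. Here the $u_l$ are orthonormal, the $\varepsilon_l$ are independent random signs, $a_1\ge a_2\ge\cdots\ge0$ and $\sum a_l^2=1$. Then $\|\zeta\|^2\le\sqrt p$, the covariance matrix of $\zeta$ has Frobenius norm one, and $x^\top\zeta$ is $1$-sub-Gaussian for every unit vector $x$.

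\begin{lemma}\label{le:sg}
If $\zeta,\zeta'$ are independent and admissible and $\|H\|\le1$, then $\zeta^\top H\zeta'$ is sub-Gaussian with an absolute constant.
\end{lemma}
\begin{proof}
In the two orthonormal systems, the variable is $\sum_{l,l'}(a_la'_{l'})^{1/2}H_{ll'}\varepsilon_l\varepsilon'_{l'}$. Consider the terms with $\lfloor\log_2l\rfloor\le\lfloor\log_2l'\rfloor$. Given $\varepsilon$, they form a weighted sum of the signs $\varepsilon'_{l'}$ whose squared coefficients add up to at most
\[
\sum_{i'\ge0}a'_{2^{i'}}\sum_{l<2^{i'+1}}a_l\le\sum_{i\le i'}2^{-(i'-i)/2}\big(2^{i/2}a_{2^i}\big)\big(2^{i'/2}a'_{2^{i'}}\big)\le7 .
\]
The last step uses $\sum_i2^ia_{2^i}^2\le2$ and the same bound for $a'$. The remaining terms are handled by conditioning on $\varepsilon'$.
\end{proof}

Unmarked quantities below refer to the reference pair. For small $\alpha$, the matrix $\Omega^\lambda$ is well conditioned. Lemma~\ref{le:stab}(b), applied in both directions, gives $r_j(P_\lambda)\asymp r_j$.

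\emph{Step 1: hidden directions.} For each unordered pair of blocks with $\Omega_{AA'}\ne0$, allowing $A=A'$, consider the symmetric matrix of the quadratic form $x\mapsto x_A^\top\Omega_{AA'}x_{A'}$. The vector of its positive eigenvalues has norm at least $\sW_{AA'}/2$. Take an admissible vector built on the corresponding eigenvectors, with $a_l$ proportional to these eigenvalues. At this vector the form is at least $\sW_{AA'}/2$, whatever the signs. For each block with $\beta_A\ne0$, take also the admissible vector $\pm\beta_A/\|\beta_A\|$. Denote all these vectors by $\zeta_q$, and let them be independent.

Put $\xi=\sum_qz_q\zeta_q$ with $z_q\in[0,1]$. Let $\Xi$ be the $p\times L$ matrix whose columns are the vectors $\xi_A$, padded with zeros. Set $\omega=\Xi^\top\Omega\Xi$ and $b=\Xi^\top\beta$. Their entries are polynomials in $z$. By Lemma~\ref{le:poly}(a) and a union bound, for each realization of the signs we can choose $z$ so that
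\begin{equation}\label{eq:low}
|\omega_{AA'}|\gtrsim\sW_{AA'},\qquad|b_A|\gtrsim\|\beta_A\|\qquad\text{for all } A,A'.
\end{equation}
We have $\|\xi\|^2\lesssim\sqrt p$. We also have $|\xi_j|\lesssim1$, because each $\zeta_q$ that involves the block $\{j\}$ has a single term.

For any fixed matrix $H$, direct calculation gives $\E\|H\zeta_q\|^2\le\|H\|_F^2$ and $\E(\zeta_q^\top H\zeta_{q'})^2\le3\|H\|_F^2$, including the case $q=q'$. By Markov's inequality, with probability at least $3/4$ and for every $z$,
\begin{equation}\label{eq:up}
|\omega_{AA'}|+\|\Omega_{AA'}\xi_{A'}\|\lesssim\sW_{AA'},\qquad|b_A|\lesssim\|\beta_A\|\qquad\text{for all } A,A'.
\end{equation}

\emph{Step 2: the alternatives.} Let $t_{AA'}=t_{A'A}$ and $t_A$ lie in $[-c_1,c_1]$. Put $\tau_{AA'}=t_{AA'}\sV_{AA'}$ and $\sigma_A=t_A\sv_A$. Starting from $P_\lambda$, add $\Xi\tau\Xi^\top$ to the covariance matrix of the covariates. Add $\Xi\sigma$ to their covariance with the response, and keep the variance of the response. The perturbation has norm $O(\sqrt{p/n_0})$, so it defines a Gaussian model $P'$ that satisfies Condition~\ref{c:mom}.

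Let $\omega^\lambda_{AA'}=\lambda_{AA'}\omega_{AA'}$ and $b^\lambda_A=\lambda_Ab_A$. From $\Omega'\Xi=\Omega^\lambda\Xi(I+\tau\omega^\lambda)^{-1}$ we obtain
\begin{equation}\label{eq:wood}
\Omega'-\Omega^\lambda=-\Omega^\lambda\Xi(I+\tau\omega^\lambda)^{-1}\tau\Xi^\top\Omega^\lambda,\qquad
\beta'-\beta^\lambda=\Omega^\lambda\Xi(I+\tau\omega^\lambda)^{-1}(\sigma-\tau b^\lambda).
\end{equation}
Under \eqref{eq:up}, Lemma~\ref{le:path} bounds the entries of $(I+\tau\omega^\lambda)^{-1}\tau$ in modulus by $C\sP$, and those of $(I+\tau\omega^\lambda)^{-1}$ by $I+C\sP\sW$. Hence $\sW'\lesssim\sW+\sW\sP\sW$ and $\blk{\beta'}\lesssim\blk\beta+\sW\sfs$. Lemma~\ref{le:stab}(b) gives $r_j(P')\lesssim r_j$.

\emph{Step 3: separation.} Since $\{j\}$ is a block, \eqref{eq:wood} gives
\[
F(t,\lambda):=\xi_j(\beta'_j-\beta_j^\lambda)=\sum_{m\ge0}(-1)^m\big[\omega^\lambda(\tau\omega^\lambda)^m(\sigma-\tau b^\lambda)\big]_{\{j\}} .
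\]
Expand the matrix products. Each term is a product of entries of $\omega^\lambda$, $\tau$, $\sigma$ and $b^\lambda$, with a sign determined by its degree in $\tau$. Each such entry is a fixed number times its own variable. Terms with the same monomial in $(t,\lambda)$ are therefore equal and cannot cancel.

By \eqref{eq:rblock}, $r_j\asymp[\sW\sv+\sW\sP\sW\sv+\sW\sP\blk\beta]_{\{j\}}$. Lemma~\ref{le:path} and \eqref{eq:low} now show that some monomial of degree at most $L+1$ in $t$ has a coefficient of modulus at least $cr_j$. The corresponding Taylor coefficient of $F(\cdot,\lambda)$ is a polynomial of bounded degree in $\lambda$. By Lemma~\ref{le:poly}(a), its modulus is at least $c_\alpha r_j$ except on a set of $\lambda$ of probability $\alpha/4$.

As a function of $t$, $F$ is a ratio of polynomials of degree at most $L+1$. Its denominator $\det(I+\tau\omega^\lambda)$ is close to one on the complex polydisc, because $\|\tau\omega^\lambda\|\lesssim\sqrt{p/n_0}$. For non-exceptional $\lambda$, Lemma~\ref{le:poly}(b) and $|\xi_j|\lesssim1$ give a real $t$ with $|\beta'_j-\beta^\lambda_j|\ge c_\alpha r_j$, after decreasing $c_\alpha$.

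By Fubini's theorem and Markov's inequality, with probability at least $1-\alpha$ the multipliers are exceptional for at most a quarter of the sign patterns. Fix such a $\lambda$. At least half of the sign patterns are then non-exceptional and satisfy \eqref{eq:up}. Let $\pi$ be uniform over these patterns, each with its own $z$ and $t$. This proves (ii).

\emph{Step 4: indistinguishability.} For centered normal densities with covariances $S$, $S+\Delta'$ and $S+\Delta''$, where $\Delta'$ and $\Delta''$ are small, Gaussian integration gives
\[
\int\frac{\varphi_{S+\Delta'}\,\varphi_{S+\Delta''}}{\varphi_S}=\det(I-S^{-1}\Delta'S^{-1}\Delta'')^{-1/2}.
\]
Apply this to one observation of sample $k$, whose covariance $S_k$ under $P_\lambda$ is well conditioned, and to two independent draws from $\pi$. The first perturbation has the form $Y'\Upsilon'Y'^\top$. The columns of $Y'$ are the vectors $\xi_A$ with $A\subseteq\Theta_k$ and the coordinate vector of the response, and the entries of $\Upsilon'$ are at most $c_1/\sqrt{n_k}$ in modulus. Write the second as $Y''\Upsilon''Y''^\top$, and let $\Gamma_k=Y'^\top S_k^{-1}Y''$.

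The determinant equals $\det(I-\Upsilon'\Gamma_k\Upsilon''\Gamma_k^\top)$. This matrix has size at most $L+1$, and $\|\Gamma_k\|^2/n_k\lesssim p/n_0$ is small. The product of the integrals over all observations is therefore at most $\exp(Cc_1^2\sum_k\|\Gamma_k\|^2)$.

Whatever the choices of $z$, $\sum_k\|\Gamma_k\|$ is bounded by a variable $X$ of the following form. It is a constant plus a bounded number of terms $|\zeta_q'^\top H\zeta''_{q'}|$, $|x^\top\zeta'_q|$ and $|x^\top\zeta''_q|$, with fixed $H$ and $x$ of bounded norm. By Lemma~\ref{le:sg}, $X$ is sub-Gaussian with a bounded constant when the signs are unrestricted. Since $\pi$ retains at least half of the patterns,
\[
\chi^2\Big(\int P'd\pi,\,P_\lambda\Big)\le4\,\E\big(e^{Cc_1^2X^2}-1\big)\le\frac1{25}
\]
for a small constant $c_1$ depending only on $K$ and $\kappa$. Total variation is at most $\sqrt{\chi^2}/2$, which proves (i).

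Finally, an interval with coverage $0.9$ contains a point at distance at least $c_\alpha r_j$ from $\beta_j^\lambda$ with probability at least $0.9$ under the mixture. By (i), it does so with probability at least $0.8$ under $P_\lambda$. It also contains $\beta_j^\lambda$ with probability at least $0.9$, and the last claim follows. \qed

\subsection{Proof of Theorem~\ref{th:global}}
\emph{Upper bound.} Define $v$ and $V$ with the modified weights. Then $\mathcal R:=\mathcal R(\beta)\asymp\one^\top v+\one^\top V\beta^{\circ2}$ and $\mathcal R\ge p/N$. The decomposition before \eqref{eq:mu} gives $\E\|\hat\mu^{(k)}_A-\mu_A\|^2\lesssim|A|/n_k+h_k^2$, so $\E\|\hat\mu-\mu\|^2\lesssim\one^\top v$. As in \eqref{eq:bias}, $\|(\bar B-B)_{AA'}\|\lesssim\sqrt{|A|}\,\sV_{AA'}\le\sqrt{p/n_0}$. Thus $\tilde\beta=\bar\Omega\hat\mu$ satisfies
\[
\E\|\tilde\beta-\beta\|^2\lesssim\E\|\hat\mu-\mu\|^2+\|(\bar B-B)\beta\|^2\lesssim\mathcal R .
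\]
We still have $\|J\|\le\varrho$, so Steps 1--3 of the proof of Proposition~\ref{pr:inv} apply and give \eqref{eq:var}. Condition on $\hat\mu$, take $w=\hat\mu$ using homogeneity, and sum over $u=e_1,\ldots,e_p$. Since $\one^\top\bar W\lesssim\one^\top$ and $\one^\top V\le(p/n_0)\one^\top$, the series is dominated by its first term. Hence
\[
\E\|\hat\beta^{\rm gl}-\tilde\beta\|^2\lesssim\E\,\one^\top V\tilde\beta^{\circ2}+\frac pN\lesssim\one^\top V\beta^{\circ2}+\frac p{n_0}\E\|\tilde\beta-\beta\|^2+\frac pN\lesssim\mathcal R .
\]
If $\|\beta-\beta_*\|^2\le\mathcal R(\beta_*)$, the same bound on $\one^\top V$ gives $\mathcal R(\beta)\lesssim\mathcal R(\beta_*)$.

\emph{Lower bound.} Let $\beta=\beta_*$. Pick the largest summand of $\mathcal R$, with index $A$ or $(A,A')$, and let $\delta^2\le p/n_0$ be the minimum over $k$ that appears in it. Let $z$ be supported on $A$ with $\|z\|\le c_1$. For a summand of the first kind, take $f=\delta z$ and $\Delta=0$. For one of the second kind, take $f=0$ and $\Delta=\Delta_z=\delta(zx^\top+xz^\top)$, where $x$ is the unit vector along $\beta_{A'}$. Lemma~\ref{le:lift} applies with $q=|A|$. Denote the resulting target coefficients by $\beta_z$.

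In the first case,
\begin{equation}\label{eq:iso}
\|\beta_z-\beta_{z'}\|\asymp\sqrt{\mathcal R}\,\|z-z'\| .
\end{equation}
In the second case, if $|A|\ge2$, restrict to $z\perp\beta_A$. Then $\Delta_z\beta=\delta\|\beta_{A'}\|z$, so $\|\beta_z-\beta\|\lesssim c_1\delta\|\beta_{A'}\|$. The identity $\beta_z-\beta_{z'}=-\rho(B+\rho\Delta_z)^{-1}\Delta_{z-z'}\beta_{z'}$ then gives \eqref{eq:iso} again. In both situations $z$ ranges over a ball of dimension at least $|A|/2$. This ball contains at least $2^{\lceil|A|/2\rceil}$ points at pairwise distance at least $c_1/2$. For small $c_1$, the corresponding models lie in the stated class, and Fano's inequality gives the bound.

In the remaining case $|A|=1$, we have $\|\Delta_z\beta\|\ge\delta\|z\|\|\beta_{A'}\|$, so $\|\beta_z-\beta\|\gtrsim\sqrt{\mathcal R}\|z\|$. By continuity, some $z$ has $\|\beta_z-\beta\|=c\sqrt{\mathcal R}$ for a constant $c\le1$. Apply Fano's inequality with $M=2$. \qed

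\subsection{Proof of Corollary~\ref{co:graph}}
Use the groups as blocks, and let $j\in A$. The matrix $\sW$ is diagonal with entries of order $\sqrt p$, and every entry of $\sv$ is of order $n^{-1/2}$. The entry $\sV_{AA'}$ equals $n_0^{-1/2}$ on edges of the graph and is of order $n^{-1/2}$ otherwise. By \eqref{eq:rblock}, $r_j\asymp\sfs_A\asymp n^{-1/2}+(\sP\blk\beta)_A$. A path of length $m$ with nonzero weight has squared weight of order $p^{m-1}/n_0^m$ if it follows edges of the graph, and $O(1/n)$ otherwise. A shortest walk has length at most $L$, so Lemma~\ref{le:path} completes the proof. \qed

\end{document}
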